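\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bW}{\mathbf{W}}\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}\newcommand{\KK}{\mathbb{K}}

\title{Necessary and Sufficient Conditions for Generic Identification of Peer Effects in Panel Data}
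\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We characterise the networks and mobility patterns for which mean outcomes generically identify peer effects that operate through unobserved individual heterogeneity. In the baseline model of Miraldo, Propper and Rose (2021), we describe the identified set and obtain a rank condition that is necessary and sufficient. The rank condition proposed in that paper is neither. We then give a necessary and sufficient condition for separating endogenous from contextual effects. It can hold with two periods and a single mover. It can also fail in networks of arbitrarily large rank, because of a symmetry that exchanges the two effects. All of the conditions depend only on the observed network and group memberships.

\medskip
\noindent\textbf{Key words:} Peer effects, panel data, generic identification, networks, mobility, matrix pencils
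\end{abstract}

\section{Introduction}

This paper determines exactly when mean outcomes in a panel generically identify peer effects that operate through unobserved individual heterogeneity. We work in the model of \citet{mpr}, henceforth MPR, which has a general network and unrestricted individual and group effects. Their main result, Proposition 1, gives an identification condition that depends on the unknown mean individual effects. To obtain something that can be checked, they state in Corollary 1.2 that the peer effect is identified for almost all individual effects if a certain observed matrix has rank at least $N+1$, where $N$ is the number of individuals.

Our first result describes the whole identified set. Up to finitely many points fixed by the design, it consists of the true value and the common real roots of $q$ polynomials, where $q$ is a difference of two observed ranks. Generic identification holds if and only if there are at least two polynomials, or there is one and it is constant. It follows that rank $N+2$ is always sufficient. Rank $N+1$ is not: we give a two-period example, with the usual leave-one-out group average, in which MPR's rank condition holds and almost every parameter value is observationally equivalent to a second one. The conclusion about identification in their empirical application is unaffected. For the linear-in-means network we reduce the question to finding a cycle in a graph.

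Our second result allows outcomes to depend on peers' outcomes as well. MPR's rank condition for this model can never hold with two periods. We give a condition that is necessary and sufficient for any number of periods. Under leave-one-out averaging, for example, it is enough that one group changes size while keeping two of its members. The characterisation also reveals an obstruction that counting equations does not detect. In what we call reflective designs, the endogenous and contextual effects can be exchanged, after a known transformation, without changing mean outcomes. Reflective designs can be recognised from the first three powers of the network. Apart from explicit low-rank cases, they are the only obstruction.

\subsection{Related Literature}

When peer effects operate through observed characteristics, the identification problem was posed by \citet{manski}. \citet{bdf} characterise identification by linear independence of powers of the network, and \citet{lee} and \citet{ddf} use variation in group size. Proposition \ref{p:endo} is a counterpart of the result of \citet{bdf} for a characteristic that is never observed.

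Panel models of peer effects in unobservables are studied by \citet{mas}, \citet{arci} and \citet{cornel}. \citet{bv} measure spillovers by comparing, over time, individuals whose relationships change. \citet{hs} develop estimation and inference when peers matter through outcomes, observables and an unobserved characteristic, and \citet{hss} correct nonlinear least squares for heteroskedasticity. The closest work is MPR, from whom we take both models and the question of generic identification. To our knowledge, no necessary and sufficient condition on the design was available for either model.

Proposition \ref{p:lim} is related to the connectedness condition for worker and firm effects \citep{akm,ack}. Cycles in the mobility graph are used to identify worker-firm interactions by \citet{blm} and \citet{crippa}.

Our tools are classical. We use Kronecker's canonical form \citep{gant}, the reduction of a linear system to a minimal one \citep{kailath}, the minimal bases of \citet{forney}, and L\"uroth's theorem. Lemma \ref{l:proper} is in the spirit of the Bertini--Krull theorem; for the last two results see \citet{schinzel}.

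Section \ref{s:model} sets out the model, Section \ref{s:id} contains the results and examples, and Section \ref{s:con} concludes. The propositions are proved in the Appendix.

\subsection{Notation}

We write $[\bA,\bB]$ for horizontal concatenation, $\col\bA$ and $\ker\bA$ for the column and null spaces, $\bA^+$ for the Moore--Penrose inverse, and $\bI$ for an identity matrix. The annihilator of $\bA$ is $\bI-\bA\bA^+$. `Almost every' refers to Lebesgue measure.

\section{Model}\label{s:model}

There are $N$ individuals, $M$ groups and $T$ periods. In period $t$ each individual belongs to one group, and interactions are given by an $N\times N$ matrix $\bG_t$. The $NT$ outcomes, stacked by period, satisfy
\begin{align}
\by=(\bJ+\rho\bG)\alpha+\bD\gamma+\epsilon.
\end{align}
Here $\bJ$ stacks $T$ identity matrices, $\bG$ stacks $\bG_1,\dots,\bG_T$, and $\bD$ contains indicators for all groups but the last. The vectors $\alpha$ and $\gamma$ are unobserved individual and group effects, and $\rho\in\R$ is the peer effect. We call $(\bJ,\bG,\bD)$ the \emph{design} and, like MPR, treat it as fixed. The only restriction we use is
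\begin{align}
\mathbb{E}[\by]=(\bJ+\rho\bG)\mu+\bD\mu^\gamma,\label{mean}
\end{align}
where $\mu=\mathbb{E}[\alpha]$ and $\mu^\gamma=\mathbb{E}[\gamma]$ are unrestricted. Statements of non-identification therefore refer to mean outcomes. Restrictions on variances may give additional information.

A \emph{cell} is a non-empty group-period pair. The \emph{linear-in-means} network averages over all members of an individual's cell. The \emph{linear-in-others'-means} network averages over the other members, and presumes that cells have at least two members.

Propositions \ref{p:base} and \ref{p:endo} do not use the particular form of $\bJ$ or $\bD$. They therefore cover unbalanced panels and time-varying group effects. They also cover a random design with finite support, by arranging the possible designs block-diagonally.

\section{Identification}\label{s:id}

Let $\bW$ be the annihilator of $\bD$, and put $\bA=\bW\bJ$ and $\bB=\bW\bG$. A value $r$ is compatible with \eqref{mean} if and only if $(\bA+\rho\bB)\mu\in\col(\bA+r\bB)$. Since $(\bA+\rho\bB)\mu=(\bA+r\bB)\mu+(\rho-r)\bB\mu$, the identified set is
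\begin{align}
\mathcal{I}(\rho,\mu)=\{\rho\}\cup\{r\in\R:\bB\mu\in\col(\bA+r\bB)\}.\label{idset}
\end{align}
We say that $\rho$ is \emph{identified} if this set is a singleton, and \emph{generically identified} if that is so for almost every $(\rho,\mu)$.\footnote{The condition in MPR's Proposition 1 is equivalent to the second set in \eqref{idset} being empty, as is seen by putting $r=-\delta_1/\delta_2$ in their notation. Identification also holds when that set equals $\{\rho\}$.}

Let $k=\max_r\rank(\bA+r\bB)$, and let $\mathcal{S}$ be the set of real $r$ at which the rank is below $k$. It has at most $N$ elements. Define
\begin{align}
q=\rank[\bA,\bB]-k,\qquad s=2\rank[\bA,\bB]-\rank\begin{pmatrix}\bA&\bB&\mathbf{0}\\ \mathbf{0}&\bA&\bB\end{pmatrix}.
\end{align}

\begin{proposition}\label{p:base}
$\rho$ is generically identified if and only if $q+s\geq2$.

More precisely, there are positive integers $d_1,\dots,d_q$, exactly $s$ of which equal one, and a linear map $\mu\mapsto(h_1,\dots,h_q)$ onto the $q$-tuples of real polynomials with $\deg h_j<d_j$, such that for all $(\rho,\mu)$
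\begin{align}
\{\rho\}\cup(\mathcal{Z}(\mu)\setminus\mathcal{S})\subseteq\mathcal{I}(\rho,\mu)\subseteq\{\rho\}\cup\mathcal{Z}(\mu),\label{roots}
\end{align}
where $\mathcal{Z}(\mu)=\{r\in\R:h_1(r)=\dots=h_q(r)=0\}$. For every $\rho$ the following hold.
\begin{enumerate}
\item[(i)] If $q=0$, the identified set contains $\R\setminus\mathcal{S}$ for every $\mu$.
\item[(ii)] If $q=1$ and $s=0$, the identified set has at most $d_1$ elements for almost every $\mu$, but identification fails on a non-empty open set of $\mu$. If $d_1$ is even, it fails for almost every $\mu$.
\item[(iii)] If $q+s\geq2$, the set of $\mu$ at which identification fails is semialgebraic, with codimension $q$ if $s=q$ and codimension $q-1$ otherwise. In particular, it has measure zero.
\end{enumerate}
\end{proposition}

The integer $q$ counts the equations that involve the peer effect once the individual and group effects have been eliminated, and $s$ counts those that are linear in it. One linear equation determines $\rho$. One nonlinear equation may have false roots, and a second equation generically removes them. Since $k\leq N$, we obtain a simple sufficient condition.

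\begin{corollary}\label{c:rank}
If $\rank[\bW\bJ,\bW\bG]\geq N+2$, then every $\rho$ is identified for almost every $\mu$. The threshold cannot be lowered to $N+1$.
\end{corollary}

The second statement is established in Example 1. MPR's argument for the threshold $N+1$ shows that each \emph{given} false value $r$ fits only when $\mu$ lies in a proper subspace. But this subspace can move with $r$, and a moving hyperplane can sweep out almost all of $\R^N$.

Rank $N+1$ is not necessary either. Adding to an identified design an individual who is always alone in a new group, with its own indicator and no links to others, raises $N$ and changes neither the rank nor the identified set. In MPR's application $N=1363$ and the reported ranks are at least 2361. Hence $q\geq998$, and the exceptional set has codimension at least 997.

\medskip
\noindent\textbf{Example 1: Rank $N+1$ without identification.} Take $N=10$, $M=6$, $T=2$, the linear-in-others'-means network, and the following cells.
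\begin{center}
\begin{tabular}{l|cccccc}
Group&1&2&3&4&5&6\\ \hline
Period 1&$\{1,2\}$&$\{3,4\}$&$\{5,6,7\}$&$\{8,9,10\}$&--&--\\
Period 2&$\{5,6,8\}$&$\{7,9,10\}$&--&--&$\{1,3\}$&$\{2,4\}$
\end{tabular}
\end{center}
In a cell $c$ of size $n$, in which $\mu$ has average $\mu_c$, the mean outcome of individual $i$ is the group effect plus
\[
\Big(1-\frac{\rho}{n-1}\Big)(\mu_i-\mu_c)+(1+\rho)\mu_c.
\]
Consider a candidate $r\notin\{-1,1,2\}$ with individual effects $\bar\mu$. It matches all within-cell differences if and only if, for some constants $a_1$ and $a_2$,
\[
\bar\mu_i=\frac{1-\rho}{1-r}\mu_i+a_1\quad(i\leq4),\qquad\bar\mu_i=\frac{2-\rho}{2-r}\mu_i+a_2\quad(i\geq5).
\]
It remains to match the cell averages. The group effects and $a_1,a_2$ absorb everything except the double difference between groups 1 and 2 across the two periods. Put $x=\mu_{\{1,2\}}-\mu_{\{3,4\}}$ and $w=\mu_{\{5,6,8\}}-\mu_{\{7,9,10\}}$. The remaining equation is
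\[
(1+r)\Big(\frac{1-\rho}{1-r}x-\frac{2-\rho}{2-r}w\Big)=(1+\rho)(x-w),
\]
which rearranges to $(r-\rho)\{2x(2-r)-3w(1-r)\}=0$. For every $\rho$ and almost every $\mu$, the identified set therefore contains the second point
\[
r=\frac{4x-3w}{2x-3w}.
\]
A typical candidate imposes one linear restriction on $\mu$, and all candidates together impose two. Comparison with \eqref{roots} gives $q=1$ and $d_1=2$. The graph linking individuals to their groups is connected, so $\bA$ has full column rank and $k=N$. Hence $\rank[\bW\bJ,\bW\bG]=N+1$.

\subsection{The Linear-in-means Network}

For this network the condition can be read from the mobility pattern. Link two individuals if they ever share a cell, and call the connected components \emph{cohorts}. Form a bipartite multigraph whose vertices are the cohorts and the groups, with one edge for each cell, joining its group to the cohort of its members. Two parallel edges count as a cycle.

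\begin{proposition}\label{p:lim}
Under the linear-in-means network, $\rho$ is identified if and only if some cycle $c_1,\dots,c_{2n}$ has $\sum_l(-1)^l\mu_{c_l}\neq0$. Otherwise the identified set contains every $r\neq-1$. Generic identification holds if and only if some cycle contains two cells of the same cohort with different sets of members.
\end{proposition}

A group that keeps one member while its composition changes provides such a cycle, of length two. Longer cycles can identify $\rho$ even if everybody moves.

\subsection{Endogenous Peer Effects}

Let $\bF$ be block diagonal with blocks $\bG_1,\dots,\bG_T$, so that $\bG=\bF\bJ$. Adding an endogenous effect $\psi\bF\by$ to the outcome equation gives
\begin{align}
\mathbb{E}[\by]=(\bI-\psi\bF)^{-1}\{(\bJ+\rho\bG)\mu+\bD\mu^\gamma\}.\label{endo}
\end{align}
In this subsection we assume that $\bF\col\bD\subseteq\col\bD$, and that $\psi$ ranges over a non-empty open interval $\Psi$ on which $\bI-\psi\bF$ is invertible. Both hold with $\Psi=(-1,1)$ in the standard setting considered by MPR, in which each individual responds to a weighted average of members of her own group. The pair $(\psi,\rho)$ is identified at $\mu$ if no other pair in $\Psi\times\R$ reproduces \eqref{endo} for any individual and group effects.

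Let $\bQ$ be the annihilator of $[\bJ,\bD]$, and define
\[
\bK_j=\bQ\bF^j\bJ,\qquad j=0,1,2,\dots
\]
Thus $\bK_j$ stacks the $j$th powers of the networks and removes individual and group fixed effects, and $\bK_0=\mathbf{0}$. Whenever $\bI+r\bF$ is invertible,
\begin{align}
\col[\bJ+r\bG,\bD]=(\bI+r\bF)\col[\bJ,\bD].\label{shift}
\end{align}
Consequently $k=\rank\bA$ and $q=\rank\bK_1$. We need two more integers:
\begin{align*}
\kappa&=\max_{\mu\in\R^N}\rank[\bK_1\mu,\bK_2\mu,\bK_3\mu,\dots],\\
\nu&=\min\{\deg\chi:\chi\text{ is a monic polynomial and }\bQ\bF^j\chi(\bF)\bJ=\mathbf{0}\text{ for all }j\geq0\}.
\end{align*}
The first is the number of independent peers-of-peers instruments that would be available if $\mu$ were observed. The maximum is attained at almost every $\mu$. The second is the order of the shortest linear recurrence satisfied by $\bK_0,\bK_1,\dots$. By the Cayley--Hamilton theorem, only $j\leq NT$ is needed in either definition.

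\begin{definition}
The design is \emph{reflective} if $\col\bK_2\subseteq\col\bK_1$, $\ker\bK_1\subseteq\ker\bK_2$, and there is $\lambda\in\R^3$ with $\lambda_2^2+\lambda_1\lambda_3\neq0$ such that
\begin{align}
\lambda_1\bK_1+\lambda_2\bK_2+\lambda_3(\bK_3-\bK_2\bK_1^+\bK_2)=\mathbf{0}.\label{refl}
\end{align}
\end{definition}

\begin{proposition}\label{p:endo}
$(\psi,\rho)$ is generically identified if and only if both of the following hold:
\begin{enumerate}
\item[(a)] $q+s\geq2$;
\item[(b)] either $\nu=3$, or $\kappa\geq3$ and the design is not reflective.
\end{enumerate}
If they hold, every $(\psi,\rho)\in\Psi\times\R$ with $\psi+\rho\neq0$ and $\bI+\rho\bF$ invertible is identified for almost every $\mu$. If either fails, identification fails on a non-empty open set of $(\psi,\rho,\mu)$.
\end{proposition}

Condition (a) says that $\rho$ would be generically identified if $\psi$ were known. The restriction $\psi+\rho\neq0$ also appears in MPR, and prevents the two effects from cancelling. Invertibility of $\bI+\rho\bF$ excludes finitely many values of $\rho$, none of which lies in $(-1,1)$ in the standard setting.

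In a reflective design, put
\begin{align}
\sigma(r)=\frac{\lambda_3+\lambda_2r}{\lambda_2-\lambda_1r}.
\end{align}
Lemma \ref{l:refl} shows that $(\psi,\rho)$ cannot be distinguished from $(\sigma(\rho),\sigma^{-1}(\psi))$ at any $\mu$, provided that $\sigma(\rho)\in\Psi$ and $\psi$ avoids a finite set. The linear-in-means network is reflective, since $\bK_2=\bK_1$, so the familiar reflection problem is a special case. Example 2 shows that the phenomenon is more general.

MPR's sufficient rank condition asks a matrix with $NT$ rows to have rank at least $2N+1$, so it requires $T\geq3$. Proposition \ref{p:endo} can be satisfied with $T=2$ and very little mobility.

\begin{corollary}\label{c:liom}
Under the linear-in-others'-means network, $(\psi,\rho)$ is generically identified if some group has different sizes in two periods and at least two individuals belong to it in both.
\end{corollary}

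To see this, keep only the observations in these two cells, $c$ and $c'$, of sizes $n\neq n'$. They satisfy a model of the form \eqref{endo}, in which $\bF$ is symmetric with the three distinct eigenvalues $1$, $\xi=-1/(n-1)$ and $\xi'=-1/(n'-1)$. Hence $\nu\leq3$. Label the two stayers 1 and 2. Differencing a stayer's two observations annihilates $[\bJ,\bD]$. For stayer 1, this difference applied to $\bK_j\mu$ is
\[
(\mu_c-\mu_{c'})+\xi^j(\mu_1-\mu_c)-(\xi')^j(\mu_1-\mu_{c'}).
\]
All three coefficients are non-zero for almost every $\mu$, so $\nu=3$. Each stayer's weight on herself is always zero, while her weight on the other changes. The two differences applied to $\bK_1$ are therefore linearly independent, so $q\geq2$ and Proposition \ref{p:endo} applies. For instance, the groups $\{1,2,3\},\{4,5\}$ followed by $\{1,2\},\{3,4,5\}$ generically identify both effects with one mover.

\medskip
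\noindent\textbf{Example 2: A reflective design of large rank.} Let $n\geq3$ be odd and let $\bS$ be the $n\times n$ cyclic permutation matrix. Take one group, $N=2n$, $T=2$ and
\[
\bG_1=\begin{pmatrix}\bS&\mathbf{0}\\ \mathbf{0}&\bS\end{pmatrix},\qquad\bG_2=\begin{pmatrix}\mathbf{0}&\bS\\ \bS&\mathbf{0}\end{pmatrix},
\]
so that two directed rings are rewired into one. The matrix $\bK_j$ stacks $\pm(\bG_1^j-\bG_2^j)/2$. It vanishes for even $j$, while for odd $j$
\[
\bG_1^j-\bG_2^j=\begin{pmatrix}\bS^j&-\bS^j\\-\bS^j&\bS^j\end{pmatrix}.
\]
The odd powers of $\bS$ run through all of its powers, so $q=\kappa=n$, which can be arbitrarily large. Yet the design is reflective with $\lambda=(0,1,0)$, for which $\sigma(r)=r$. For $\psi,\rho\in(-1,1)$, mean outcomes cannot distinguish $(\psi,\rho)$ from $(\rho,\psi)$.

\section{Conclusion}\label{s:con}

Whether mean outcomes generically identify peer effects in unobserved heterogeneity can be decided from the design alone. A contextual effect requires one linear equation, or two equations of any degree, after the fixed effects are eliminated. Separating it from an endogenous effect also requires enough variation in the powers of the network and the absence of a reflection symmetry. These are results on identification only. They do not say how precisely the effects can be estimated in a design that is close to failing the conditions.

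\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Proposition \ref{p:base}}

\noindent By Kronecker's theorem \citep[Chapter XII]{gant}, constant real changes of basis in the rows and columns bring $\bA+r\bB$ to a direct sum of three kinds of block:
\begin{itemize}
\item zero rows;
\item a pencil $\mathbf{P}_0(r)$ that has full row rank for all but finitely many $r$, which collects the regular part, the wide blocks and the zero columns;
\item tall blocks of sizes $(d_j+1)\times d_j$ with $d_j\geq1$, each representing the map $h(z)\mapsto(z-r)h(z)$ from polynomials of degree less than $d_j$ to polynomials of degree at most $d_j$.
\end{itemize}
If $\mathbf{P}_0$ has $k_0$ rows, then $k=k_0+\sum_jd_j$ and $\rank[\bA,\bB]=k_0+\sum_j(d_j+1)$. So there are $q$ tall blocks and $NT-\rank[\bA,\bB]$ zero rows. Tall blocks are injective at every $r$, so $\mathbf{P}_0(r)$ has full row rank for real $r\notin\mathcal{S}$.

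The left null vectors of the block matrix defining $s$ are the pairs $(\ell_0,\ell_1)$ with $(\ell_0+r\ell_1)'(\bA+r\bB)=\mathbf{0}$ for all $r$. Each zero row contributes two dimensions to this space, and $\mathbf{P}_0$ contributes none. The left null space of a tall block at $r$ is spanned by $(1,r,\dots,r^{d_j})$, so the block contributes one dimension if $d_j=1$ and none otherwise. By rank-nullity, $s$ is the number of $j$ with $d_j=1$.

Let $h_j$ be the component of $\mu$ in the $j$th tall block. The map $\mu\mapsto(h_1,\dots,h_q)$ is linear and onto. The corresponding component of $\bB\mu$ is $-h_j$, and the range of the block at $r$ consists of the polynomials vanishing at $r$. Therefore, for real or complex $r$,
\begin{align}
\bB\mu\in\col(\bA+r\bB)\quad\Longrightarrow\quad h_1(r)=\dots=h_q(r)=0,\label{a:roots}
\end{align}
and the converse holds for real $r\notin\mathcal{S}$. This proves \eqref{roots} and (i).

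In case (ii), $d_1\geq2$. A non-zero $h_1$ has at most $d_1-1$ roots. Choose $\mu$ so that $h_1$ has a simple real root outside $\mathcal{S}\cup\{\rho\}$. Such a root persists under small changes in $(\rho,\mu)$, so identification fails on an open set of $(\rho,\mu)$. If $d_1$ is even, then for almost every $\mu$ the polynomial $h_1$ has odd degree and does not vanish on $\mathcal{S}\cup\{\rho\}$, so it has a real root elsewhere.

In case (iii), the failure set is semialgebraic by \eqref{idset} and the Tarski--Seidenberg theorem. For each $r$, the equations $h_1(r)=\dots=h_q(r)=0$ define a subspace of codimension $q$. If $s=q$, the $h_j$ are constants and the failure set is that subspace. Otherwise $q\geq2$ and, say, $d_1\geq2$. The solutions $(r,\mu)$ then form a manifold of dimension $N-q+1$, whose projection to $\R^N$ contains the failure set. Take a solution at which $r\notin\mathcal{S}\cup\{\rho\}$ is a simple root of $h_1$. Near this point the projection is an immersion with image in the failure set. The failure set thus has dimension exactly $N-q+1$.

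The three cases are exhaustive, which gives the first statement. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:lim}}

\noindent Write $o(c)$ and $m(c)$ for the cohort and group of cell $c$. Parameters $(r,\bar\mu,\bar\mu^\gamma)$ match all within-cell differences if and only if $\bar\mu-\mu$ equals a constant $a_o$ on each cohort $o$. They then match the cell averages if and only if
\[
(r-\rho)\mu_c+(1+r)a_{o(c)}+(\bar\mu^\gamma-\mu^\gamma)_{m(c)}=0\quad\text{for every }c,
\]
where the effect of the last group is zero. A solution with $r\neq\rho$ implies that $\mu_c$ is the sum of a cohort term and a group term. Conversely, if $\mu_c$ has this form, we can shift a constant so that the last group term is zero, and a solution then exists for every $r\neq-1$.

A function on the edges of a bipartite multigraph is a sum of vertex terms if and only if its alternating sum on every cycle vanishes. Indeed, one can solve for the vertex terms along a spanning forest, and each remaining edge closes a cycle. This proves the first two statements.

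A cycle contains exactly two cells of each cohort that it visits, and these enter with opposite signs. Cohorts are disjoint, so the alternating sum vanishes identically in $\mu$ if and only if each such pair has the same members. This proves the last statement. \qed

\subsection*{Endogenous peer effects}

We first remove the directions that carry no information. Put
\[
U=\sum_{j\geq0}\bF^j\col[\bJ,\bD],\qquad U_0=\bigcap_{j\geq0}\ker(\bQ\bF^j).
\]
These are the smallest $\bF$-invariant subspace containing $\col[\bJ,\bD]$ and the largest one contained in it. By assumption $\col\bD\subseteq U_0$. Let $E=U/U_0$ and $V=\col[\bJ,\bD]/U_0$. Let $F$ be the operator induced by $\bF$ on $E$, and let $\Pi:E\to E/V$ be the quotient map. By construction,
\begin{align}
V\text{ contains no non-zero $F$-invariant subspace, and lies in no proper one.}\label{a:min}
\end{align}
This remains true after complexification, which we use without changing notation.

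Let $v=\pi\mu$ be the class of $\bJ\mu$. The map $\pi:\R^N\to V$ is onto. With $K_j=\Pi F^j|_V$ we have $\bK_j=LK_j\pi$, where $L:E/V\to\R^{NT}$ is the injection induced by $\bQ$. Write $E_v$ for the span of $v,Fv,F^2v,\dots$. Then $\kappa=\max_v\dim\Pi E_v$. By \eqref{a:min}, $\nu$ is the degree of the minimal polynomial $\chi$ of $F$.

If $(\bar\psi,\bar\rho)$ reproduces the mean generated by $(\psi,\rho,\mu)$, then reducing \eqref{endo} modulo $U_0$ gives
\begin{align}
(I-\bar\psi F)(I+\rho F)v\in(I-\psi F)(I+\bar\rho F)V.\label{a:eq}
\end{align}
The converse holds if $\bar\psi\in\Psi$ and $\bI+\bar\rho\bF$ is invertible, because $\col[\bJ+\bar\rho\bG,\bD]$ then contains $U_0$ by \eqref{shift}.

Call $z\in\CC$ \emph{regular} if $I-zF$ is invertible. For regular $a$ and $z$, define maps from $V$ to $E/V$ by
\[
R(z)=\Pi F(I-zF)^{-1},\qquad R[a,z]=\Pi F^2(I-aF)^{-1}(I-zF)^{-1}.
\]
The second is the divided difference of the first, and is its derivative when $z=a$. The Taylor coefficients of $R$ at zero are $K_1,K_2,\dots$.

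For $p(u)=c_0u^2+c_1u+c_2$, write $p^\flat=c_0I+c_1F+c_2F^2$. If $p$ is monic, then $p(u)=(u-a)(u-z)+p[a,z](u-z)+p(z)$, where $p[a,z]$ is the divided difference. Hence, for $v\in V$,
\begin{align}
\Pi(I-aF)^{-1}(I-zF)^{-1}p^\flat v=p[a,z]R(a)v+p(z)R[a,z]v.\label{a:newton}
\end{align}
In particular, if $z=-\bar\rho$ is regular and differs from $\psi$, then \eqref{a:eq} is equivalent to
\begin{align}
(\psi-\bar\psi)(\psi+\rho)R(\psi)v=(z-\bar\psi)(z+\rho)R(z)v.\label{a:par}
\end{align}
Identification thus turns on whether the direction of $R(z)v$ determines $z$. We study this in three lemmas.

\begin{lemma}\label{l:refl}
(i) Suppose that the design is reflective, that $\psi\in\Psi$ and $\bar\psi=\sigma(\rho)\in\Psi$, and that $\bar\rho=\sigma^{-1}(\psi)$ is finite with $\bI+\bar\rho\bF$ invertible. Then \eqref{a:eq} holds for every $v\in V$.

(ii) The design is reflective if $\nu=2$, or if $R(z)=\omega R(a)$ for some distinct non-zero regular $a,z\in\CC$ and some $\omega\neq0$.
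\end{lemma}

\begin{proof}
We first translate the definition. The inclusion $\col\bK_2\subseteq\col\bK_1$ says that $V+FV$ is invariant. The inclusion $\ker\bK_1\subseteq\ker\bK_2$ says that $\{v\in V:Fv\in V\}$ is invariant. By \eqref{a:min}, the two together are equivalent to $K_1$ being bijective.

In that case there are unique operators $F_0,F_1$ on $V$ with $F^2v=F_0v+FF_1v$. They satisfy $K_2=K_1F_1$ and $K_3=K_1F_0+K_2F_1$. The identity $\bK_1\bK_1^+\bK_1=\bK_1$ gives $\pi\bK_1^+L=K_1^{-1}$, and so $\bK_3-\bK_2\bK_1^+\bK_2=LK_1F_0\pi$. Thus \eqref{refl} is equivalent to
\begin{align}
\lambda_1I+\lambda_2F_1+\lambda_3F_0=0.\label{a:refl}
\end{align}

(i) Let $\Lambda$ be the two-dimensional space of polynomials $c_0+c_1x+c_2x^2$ with $\lambda_3c_0+\lambda_2c_1-\lambda_1c_2=0$. The relations $\bar\psi=\sigma(\rho)$ and $\psi=\sigma(\bar\rho)$ imply that
\[
f(x)=(1-\bar\psi x)(1+\rho x)\quad\text{and}\quad g(x)=(1-\psi x)(1+\bar\rho x)
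\]
belong to $\Lambda$. If $f=g$ there is nothing to prove. Otherwise they form a basis of $\Lambda$. By \eqref{a:refl}, there are then operators $Y,Z$ on $V$ such that
\[
x^2v-xF_1v-F_0v=f(x)Yv-g(x)Zv
\]
identically in $x$. Applying $F^j$ to the coefficient of $x^j$ and summing gives $f(F)Yv=g(F)Zv$. If $Yv=0$, then $Zv=0$ because $g(F)$ is invertible, and the display gives $v=0$. So $Y$ is bijective and $f(F)V\subseteq g(F)V$, as required.

(ii) If $\nu=2$, then $F^2=c_0I+c_1F$. Both $V+FV$ and $\{v\in V:Fv\in V\}$ are invariant, and \eqref{a:refl} holds with $\lambda=(-c_1,1,0)$.

Now suppose $R(z)=\omega R(a)$. Put $f(x)=x(1-ax)-\omega x(1-zx)$ and $g(x)=(1-ax)(1-zx)$, and let $f_j,g_j$ be their coefficients on $x^j$. Then $g_2\neq0$, the two polynomials have no common root, and $X=f(F)g(F)^{-1}$ maps $V$ into $V$. The operators $Y_j=f_jI-g_jX$ commute with $F$, map $V$ into $V$, and satisfy
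\[
Y_0+Y_1F+Y_2F^2=0.
\]
If $Y_2w=0$ with $w\in V$, then $(f_2g-g_2f)(F)w=0$. The polynomial $f_2g-g_2f$ is non-zero and has degree at most one, so $w$ is zero or an eigenvector. By \eqref{a:min}, $w=0$. Hence $Y_2V=V$. The invariant subspace $Y_2E$ contains $V$, so $Y_2$ is invertible on $E$.

It follows that $F^2=F_0+FF_1$, where the operators $F_j=-Y_2^{-1}Y_j$ commute with $F$ and map $V$ into $V$. Therefore $V+FV$ and $\{v\in V:Fv\in V\}$ are invariant. Let $(\lambda_3,\lambda_2,-\lambda_1)$ be the cross product of $(f_0,f_1,f_2)$ and $(g_0,g_1,g_2)$. Then $\lambda_3Y_0+\lambda_2Y_1-\lambda_1Y_2=0$, which gives \eqref{a:refl}. Moreover, $\lambda_2^2+\lambda_1\lambda_3$ is the resultant of $f$ and $g$ as binary quadratics, and is non-zero. This $\lambda$ may be complex. But \eqref{a:refl} is a real linear system, and a quadratic form that vanished on all its real solutions would vanish on all its complex ones. So a suitable real $\lambda$ exists.
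\end{proof}

\begin{lemma}\label{l:poly}
Suppose that (a) holds. Then $\nu\geq2$, and $P(z)=z^\nu\chi(1/z)R(z)$ is a matrix polynomial of degree $\nu-2$. For $v$ outside a proper algebraic subset of $V$, the vector polynomial $P(z)v$ has degree $\nu-2$, has no complex zero, and has a coefficient matrix of rank $\kappa$.
\end{lemma}

\begin{proof}
Condition (a) gives $K_1\neq0$. So $V$ is not invariant, $F$ is not scalar, and $\nu\geq2$. Let $\chi_c(x)=(\chi(c)-\chi(x))/(c-x)$, so that $(cI-F)\chi_c(F)=\chi(c)I$. Since $zR(z)=\Pi(I-zF)^{-1}|_V$,
\[
P(z)=z^{\nu-2}\,\Pi\chi_{1/z}(F)|_V.
\]
As a polynomial in $c$, $\chi_c(F)$ has leading term $c^{\nu-1}I$, and $\Pi$ vanishes on $V$. So $P$ is a polynomial of degree at most $\nu-2$, with coefficient $\Pi\chi_0(F)|_V$ on $z^{\nu-2}$.

We claim that $\Pi\chi_c(F)|_V\neq0$ for every $c\in\CC$. Suppose that $\chi_c(F)V\subseteq V$. If $\chi(c)\neq0$, then $V$ is invariant under $(cI-F)^{-1}$ and hence under $F$, which is false. If $\chi(c)=0$, then $\chi_c(F)V\subseteq V\cap\ker(cI-F)=0$. By \eqref{a:min}, $\chi_c(F)=0$, contrary to the minimality of $\chi$. The claim shows that $P$ has degree $\nu-2$ and that $P(z)\neq0$ for $z\neq0$.

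If $\bI-z\bF$ is invertible and $P(z)\pi\mu=0$, then $\bG\mu\in(\bI-z\bF)\col[\bJ,\bD]$. By \eqref{shift} and \eqref{a:roots}, $-z$ is then a common root of $h_1,\dots,h_q$. Under (a), these polynomials have no common complex root for almost every $\mu$. At each of the finitely many other values of $z$, the equation $P(z)v=0$ defines a proper subspace, and so does the vanishing of the top coefficient. Hence for some $v$ the polynomial $P(z)v$ has full degree and no zero. This says that finitely many binary forms have no common projective zero, which is a Zariski-open condition on $v$.

Finally, the coefficients of $P(z)v$ span the same space as the values of $R(z)v$, namely $\Pi E_v$. Its dimension is $\kappa$ outside a proper algebraic subset.
\end{proof}

\begin{lemma}\label{l:proper}
Suppose that (a) and (b) hold. Consider the pairs $(a,v)\in\R\times V$, with $a$ regular, such that $R(a)v$ and $R[a,z]v$ are linearly dependent for some regular $z$. This set has empty interior.
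\end{lemma}

\begin{proof}
Treat the coordinates of $v$ as indeterminates and let $\KK=\CC(v)$. By Lemma \ref{l:poly} and Gauss's lemma, the entries of $P(z)v$ have no common factor in $\KK[z]$. We claim that their ratios generate the field $\KK(z)$ over $\KK$. If $\nu=3$ this is immediate, because two of the entries are linearly independent polynomials of degree at most one. Otherwise $\kappa\geq3$ and the design is not reflective. Suppose, in Steps 1 to 3, that the claim is false.

\emph{Step 1: a decomposition.} L\"uroth's theorem states that a subfield of $\KK(z)$ strictly containing $\KK$ is generated over $\KK$ by one rational function. So the ratios generate $\KK(\phi_0/\phi_1)$, where $\phi_0,\phi_1\in\KK[z]$ are coprime and the larger of their degrees is at least two. There is then a vector $\Gamma$ of binary forms over $\KK$, of a common degree $e$ and without a common factor, such that $P(z)v$ is proportional to $\Gamma(\phi_0,\phi_1)$ over $\KK(z)$. Neither vector has a zero in the algebraic closure of $\KK$, so the factor of proportionality lies in $\KK$. Absorbing it,
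\begin{align}
P(z)v=\Gamma(\phi_0(z),\phi_1(z)).\label{a:dec}
\end{align}
There is a non-empty Zariski-open set $O$ of complex $v$ on which all coefficients of $\phi_0,\phi_1,\Gamma$ are defined, $\phi_0$ and $\phi_1$ keep their degrees and remain coprime, and the entries of $P(z)v$ span at least three dimensions. For $v\in O$, let $\Lambda_v\subset\CC[z]$ be the plane spanned by $\phi_0$ and $\phi_1$.

\emph{Step 2: $\Lambda_v$ does not depend on $v$.} Take $v_0,v_1\in O$ and substitute $v(\tau)=v_0+\tau(v_1-v_0)$. Then $\phi_0$ and $\phi_1$ span a plane over $\CC(\tau)$. Choose a basis $b_0,b_1\in\CC[\tau,z]$ of this plane whose degrees $m_0\leq m_1$ in $\tau$ have the smallest possible sum.

At every $\tau_0\in\CC$, the polynomials $b_0(\tau_0,\cdot)$ and $b_1(\tau_0,\cdot)$ are linearly independent. Otherwise a non-trivial constant combination of $b_0,b_1$ could be divided by $\tau-\tau_0$, giving a basis with a smaller sum of degrees. Their leading coefficients in $\tau$ are also linearly independent, since otherwise some $b_1-c\tau^{m_1-m_0}b_0$ would have degree below $m_1$. Two independent polynomials in $z$ have a non-constant ratio, so their monomials of degree $e$ are independent. Hence the products $b_0^{e-i}b_1^i$, $0\leq i\leq e$, are independent at every $\tau_0$, and so are their leading coefficients in $\tau$.

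By \eqref{a:dec}, each entry of $P(z)v(\tau)$ has the form $\sum_i\beta_i(\tau)b_0^{e-i}b_1^i$ with $\beta_i\in\CC(\tau)$. The entry is a polynomial in $\tau$, so independence at every $\tau_0$ implies that no $\beta_i$ has a pole. Independence of the leading coefficients then implies that the degree of the entry in $\tau$ is
\[
\max_{i:\beta_i\neq0}\{\deg\beta_i+(e-i)m_0+im_1\}.
\]
This degree is at most one. If $m_1\geq1$, it follows that $\beta_i=0$ for all $i\geq2$. All entries then lie in one plane over $\CC(\tau)$, so all $3\times3$ minors of the coefficient matrix vanish. This is false at $\tau=0$. Thus $m_0=m_1=0$, and $\Lambda_{v_0}=\Lambda_{v_1}$.

\emph{Step 3: a contradiction.} Fix a basis $b_0,b_1\in\CC[z]$ of the common plane. Since $O$ spans $V$, every entry of the matrix $P(z)$ is a form of degree $e$ in $b_0,b_1$. The rational function $b_0/b_1$ has degree at least two, so a general fibre contains two distinct non-zero regular points $a,z$. For these, $R(z)=\omega R(a)$ with $\omega\neq0$. By Lemma \ref{l:refl}(ii) the design is reflective. This contradiction proves the claim.

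\emph{Step 4: conclusion.} By the claim, there are polynomials $\Theta_0(v,y)$ and $\Theta_1(v,y)$, homogeneous of the same degree in $y$, such that $\Theta_1(v,R(z)v)=z\,\Theta_0(v,R(z)v)$ identically and $\Theta_0(v,R(z)v)$ is not identically zero. For $(a,v)$ in a dense subset of $\R\times V$, the vector $v$ is as in Lemma \ref{l:poly} and $\Theta_0(v,R(a)v)\neq0$. Fix such a pair. The function $\theta=\Theta_1(v,\cdot)/\Theta_0(v,\cdot)$ is homogeneous of degree zero, and $\theta(R(z)v)=z$ wherever the denominator is non-zero.

Suppose that $R(a)v$ and $R[a,z]v$ are dependent. If $z\neq a$, then $R(z)v$ is a multiple of $R(a)v$, and it is non-zero by Lemma \ref{l:poly}. Applying $\theta$ gives $z=a$, a contradiction. If $z=a$, then the derivative of $R(\cdot)v$ at $a$ is a multiple of $R(a)v$. By homogeneity, $\theta(R(\cdot)v)$ has derivative zero at $a$, whereas its derivative is one.
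\end{proof}

\medskip
\noindent\textbf{Proof of Proposition \ref{p:endo}: sufficiency}

\noindent Assume (a) and (b), and fix $(\psi,\rho)$ as in the statement. Suppose that identification fails on a set of $\mu$ of positive measure.

We first discard two null sets. An alternative with $\bar\psi=\psi$ is an alternative in the baseline model, so it exists only on a null set by Proposition \ref{p:base}. If an alternative has $I+\bar\rho F$ singular, then \eqref{a:eq} gives $v\in(I+\bar\rho F)E$. There are finitely many such subspaces. Each is invariant and proper, so none contains $V$, and this case also occurs only on a null set.

For a set of $v\in V$ of positive measure, there are therefore a real $\bar\psi\neq\psi$, a real regular $z$ and $\bar v\in V$ such that
\[
f^\flat v=g^\flat\bar v,\qquad f(u)=(u-\bar\psi)(u+\rho),\quad g(u)=(u-\psi)(u-z).
\]
These conditions are semialgebraic. A semialgebraic set admits a semialgebraic section over its projection, and that section is $C^1$ outside a set of lower dimension \citep[Chapters 6 and 7]{vdd}. So we can take $\bar\psi,z,\bar v$ to be $C^1$ functions of $v$ on a non-empty open set.

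Since $f(\psi)=(\psi-\bar\psi)(\psi+\rho)\neq0$, we may define, locally in $v$ and for $a$ near $\psi$,
\[
\delta=-g(a)/f(a),\qquad\tilde v=v+\delta\bar v.
\]
At $a=\psi$ we have $\delta=0$ for every $v$. The $C^1$ map $(a,v)\mapsto(a,\tilde v)$ therefore has an invertible derivative there, and its image contains an open set. Moreover,
\[
g(u)+\delta f(u)=(1+\delta)(u-a)(u-\tilde z),
\]
where $\tilde z$ is close to $z$ and hence regular. Thus
\[
f^\flat\tilde v=(g+\delta f)^\flat\bar v=(1+\delta)(I-aF)(I-\tilde zF)\bar v.
\]
By \eqref{a:newton}, $f[a,\tilde z]R(a)\tilde v+f(\tilde z)R[a,\tilde z]\tilde v=0$. The two coefficients are not both zero, because $f(a)\neq0$. This linear dependence holds on an open set of $(a,\tilde v)$, contradicting Lemma \ref{l:proper}. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:endo}: necessity}

\noindent If (a) fails, the proof of Proposition \ref{p:base} gives an open set of $(\rho,\mu)$ with an alternative $\bar\rho$. For every $\psi\in\Psi$, the pair $(\psi,\bar\rho)$ is then an alternative to $(\psi,\rho)$.

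If the design is reflective, $\sigma$ is an invertible real M\"obius transformation. The hypotheses of Lemma \ref{l:refl}(i), together with $\sigma(\rho)\neq\psi$, hold on a non-empty open set of $(\psi,\rho)$. On that set identification fails for every $\mu$.

It remains to treat the case in which (a) holds, the design is not reflective, $\nu\neq3$ and $\kappa\leq2$. Lemmas \ref{l:refl}(ii) and \ref{l:poly} give $\nu\geq4$. Fix a real $v$ as in Lemma \ref{l:poly}. Since $P(z)v$ has positive degree and no complex zero, its direction is not constant. Hence $\kappa=2$ and $\Pi E_v$ is a plane. No proper divisor of $\chi$ annihilates $V$, by \eqref{a:min}, so we can also choose $v$ with $\dim E_v=\nu$.

\emph{Step 1: two real points with the same direction.} We construct $\psi_0\in\Psi$, a real $z_0\neq\psi_0$ with $\bI-z_0\bF$ invertible, and a real $w\in V$ with $\dim\Pi E_w=2$, such that
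\begin{align}
z\mapsto\det(R(\psi_0)w,R(z)w)\quad\text{has a simple zero at }z_0.\label{a:simple}
\end{align}
The determinant is taken in the plane $\Pi E_w$.

If $\nu=4$, take $w=v$. The direction of $P(z)v$ is a real rational function of degree two. For all but finitely many real $\psi_0$, the fibre through $\psi_0$ consists of two distinct finite points at which $\bI-z\bF$ is invertible. The second point $z_0$ is real, and \eqref{a:simple} holds.

Now let $\nu\geq5$. Since $E_v$ is cyclic, its complexification contains finitely many eigenlines of $F$. By \eqref{a:min}, none is annihilated by $\Pi$. Choose $\psi_0\in\Psi$ so that $R(\psi_0)v$ lies in the image of none of them. Let $\eta$ be a non-zero real functional on $\Pi E_v$ that vanishes at $R(\psi_0)v$.

The linear map sending $w\in V\cap E_v$ to the rational function $\eta R(\cdot)w$ is injective. Indeed, if that function is zero, then $\eta\Pi$ vanishes on the invariant subspace $E_w$. If $w\neq0$, it then vanishes on an eigenline, contrary to the choice of $\psi_0$.

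The space $\{w\in V\cap E_v:\eta R(\psi_0)w=0\}$ contains $v$ and has dimension at least $\nu-3\geq2$. Choose $v^*$ in it independent of $v$. By injectivity, $\zeta(z)=\eta R(z)v/\eta R(z)v^*$ is a non-constant real rational function. For real $z_0$, put $w=v-\zeta(z_0)v^*$, so that
\[
\eta R(z)w=(\zeta(z)-\zeta(z_0))\,\eta R(z)v^*.
\]
For all but finitely many $z_0$, this function has a simple zero at $z_0$, $R(\psi_0)w\neq0$, $\dim\Pi E_w=2$, $z_0\neq\psi_0$, and $\bI-z_0\bF$ is invertible. Since $\eta$ vanishes at $R(\psi_0)w$, the functional $\det(R(\psi_0)w,\cdot)$ is a non-zero multiple of $\eta$. This proves \eqref{a:simple}.

\emph{Step 2: an open set of failures.} Let $(\psi,v)$ now vary near $(\psi_0,w)$. Because $\kappa=2$, the spaces $\Pi E_v$ are planes that vary continuously, and one fixed linear map to $\R^2$ is injective on all of them. Compute the determinant through this map. By \eqref{a:simple} and the implicit function theorem, there are continuous real functions $z(\psi,v)$ and $\omega(\psi,v)$, with $z(\psi_0,w)=z_0$, such that $R(z)v=\omega R(\psi)v$. Equation \eqref{a:par} then holds if
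\[
(\psi-\bar\psi)(\psi+\rho)=\omega(z-\bar\psi)(z+\rho).
\]
This equation is linear in $\bar\psi$. At $(\psi,\rho,v)=(\psi_0,-z_0,w)$, the coefficient of $\bar\psi$ is $z_0-\psi_0\neq0$ and the solution is $\bar\psi=\psi_0$. Throughout a neighbourhood of this point, there is therefore a solution $\bar\psi\in\Psi$, and $\bI-z\bF$ is invertible. So $(\bar\psi,-z)$ reproduces the mean generated by $(\psi,\rho,\mu)$ whenever $\pi\mu=v$. It differs from $(\psi,\rho)$ on the non-empty open subset where $\rho\neq-z(\psi,v)$. Taking the preimage under $\pi$ gives the required open set of $(\psi,\rho,\mu)$. \qed

\end{document}
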